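# VaR optimization through CVaR differences: Sharp error bounds at almost every level and exactness criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** Balbás, Balbás and Balbás (2017a) approximate VaR by a difference quotient of two CVaRs with step $h$. They recover VaR minimizers provided that the approximation converges uniformly on the feasible set. We study the same approximation without this assumption. For any set of integrable risks, the excess VaR of its global minimizers is at most of order $h$ when averaged over a compact interval of confidence levels near which the VaR problem is bounded. The leading constant is optimal. The excess vanishes at almost every such level, for every feasible set, if and only if the decreasing steps are summable. For the original steps $1/n$ it may fail to vanish at every level, even on a convex compact set. Nevertheless, the original conclusions on agglomeration points hold outside a countable set of levels for every second countable topology. On atomless spaces we also characterize when a positive step solves the VaR problem exactly. Exactness is verified at every level in a reinsurance problem and an investment problem where uniform convergence fails.

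**Key words** VaR Optimization, Range Value at Risk, Envelope Theorem, Exact Penalization, Actuarial and Financial Applications.

**A.M.S. Classification** 90C26, 90C31, 90C59, 91G10, 91G70.

**J.E.L. Classification** C02, C61, G11, G22.

## 1 Introduction

Many decisions in finance and insurance require the minimization of $VaR$, a functional which is neither convex nor, in general, continuous. With finitely many scenarios, $VaR$ is a difference of two convex functions (Wozabal *et al.*, 2010, Wozabal, 2012). This fact still underlies current algorithms and exact penalty results (Li *et al.*, 2026).

Balbás *et al.* (2017a) carried the idea to general probability spaces. They wrote $VaR$ as the limit of difference quotients of $CVaR$ with steps $1/n$. Their main result, recalled below as Theorem A, shows that suitable agglomeration points of the minimizers of these quotients minimize $VaR$. All of its parts assume that the quotients converge uniformly on the feasible set. This assumption is strong, and the authors point out that their own investment example need not satisfy it. No rate of convergence is given.

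Several other contributions are related. Balbás *et al.* (2017b) derived further differential relations between $VaR$ and $CVaR$. For chance constrained programs with finitely many decision variables, convergence theorems for approximations were obtained under compactness and regularity conditions (Hong *et al.*, 2011, Peña-Ordieres *et al.*, 2020, Cui *et al.*, 2022). The difference quotient is also the Range Value at Risk of Cont *et al.* (2010), which Embrechts *et al.* (2018) expressed as an inf-convolution of $VaR$ and $CVaR$. Recently, Mi *et al.* (2026) solved a complete market model with logarithmic returns, and found that its optimum coincides with the $VaR$ optimum when the range is short. To the best of our knowledge, neither an error bound for the minimizers on arbitrary feasible sets nor a general exactness criterion has been given for this approximation.

Our approach is to differentiate the *optimal value* of the approximate problem with respect to the confidence level. An envelope argument (compare Milgrom and Segal, 2002) shows that this derivative controls the error of every minimizer. The optimal value is monotone, so its derivative is locally integrable whatever the feasible set is. Exploiting monotonicity in a parameter in this way is familiar from variational problems (Struwe, 1988).

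Section 2 fixes the notation. Section 3 proves the error bound (Theorem 3), removes uniform convergence from Theorem A outside small sets of levels (Theorems 4 and 5), and shows that the error bound is sharp (Theorem 6). Section 4 characterizes exactness at a prescribed level on atomless spaces (Theorem 8). Section 5 treats reinsurance and investment, and Section 6 concludes.

## 2 Preliminaries and notations

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space, and let $q$ denote the conjugate exponent of $p$. For a random wealth $y\in L^1$ and a level $t\in(0,1)$, put
$$V_t(y):=VaR_{1-t}(y)=-\inf\{x\in\mathbb R;\ \mathbb P(y\le x)>t\}.$$

We will use some standard facts (Föllmer and Schied, 2016). The functional $V_t$ is non-increasing and positively homogeneous, and $V_t(y+c)=V_t(y)-c$ for $c\in\mathbb R$. Since $V_t(y)\le c$ is equivalent to $\mathbb P(y<-c)\le t$, it is lower semi-continuous for convergence in probability. The function $t\mapsto V_t(y)$ is non-increasing and right-continuous. Conversely, if $f$ has these two properties and $U$ is uniform on $(0,1)$, then
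$$V_t(-f(U))=f(t).\tag{1}$$
The variable $-V_U(y)$ has the law of $y$. Consequently, for $1\le p<\infty$,
$$-\|y\|_p\,(1-t)^{-1/p}\le V_t(y)\le\|y\|_p\,t^{-1/p}.\tag{2}$$

For $0<\mu<\mu+h<1$, define
$$R_{\mu,h}(y):=\frac{(\mu+h)\,CVaR_{1-\mu-h}(y)-\mu\,CVaR_{1-\mu}(y)}{h}=\frac1h\int_\mu^{\mu+h}V_t(y)\,dt .$$
Then
$$V_{\mu+h}\le R_{\mu,h}\le V_\mu,\tag{3}$$
and $R_{\mu,h}(y)$ increases to $V_\mu(y)$ as $h\downarrow0$. Given a non-empty set $Y\subset L^1$, consider the problems
$$(P_\mu)\quad \min\{V_\mu(y);\ y\in Y\},\qquad\qquad (P_{\mu,h})\quad \min\{R_{\mu,h}(y);\ y\in Y\}.$$
A *solution* is always a global minimizer. The optimal values $v(\mu)$ and $v_h(\mu)$ are non-increasing in $\mu$, and
$$v(\mu+h)\le v_h(\mu)\le v(\mu).\tag{4}$$
Let $I$ be the interior of the interval $\{t\in(0,1);\ v(t)>-\infty\}$. By (2), $I=(0,1)$ if $Y$ is bounded in $L^1$.

Throughout, $(h_n)$ is a strictly decreasing sequence tending to zero, and $n$ is large enough for $\mu+h_n<1$. We call $(y_n)\subset Y$ a sequence of *asymptotic solutions* at $\mu$ if $v_{h_n}(\mu)$ is eventually finite and $R_{\mu,h_n}(y_n)-v_{h_n}(\mu)\to0$. Solutions of $(P_{\mu,h_n})$ form such a sequence.

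The result to be improved gives conditions on $y_0\in Y$ under which
$$y_0\text{ solves }(P_\mu)\quad\text{and}\quad V_\mu(y_0)=\lim_n v_{h_n}(\mu).\tag{5}$$

**Theorem A** (Balbás *et al.*, 2017a, Theorem 4). *Let $h_n=1/n$, let $y_n$ solve $(P_{\mu,h_n})$, and assume that $R_{\mu,h_n}\to V_\mu$ uniformly on $Y$. Then (5) holds*

*a) for every agglomeration point $y_0\in Y$ of $(y_n)$, in any topology making $V_\mu$ lower semi-continuous at $y_0$;*

*b) for some weak agglomeration point, if $1<p<\infty$, $Y\subset L^p$ is convex, closed and bounded, and $V_\mu$ is weakly lower semi-continuous on $Y$;*

*c) for every $L^1$-norm agglomeration point $y_0\in Y$.*

## 3 Connecting VaR and CVaR without uniform convergence

We begin with two lemmas which require no structure on $Y$. For $\mu,\mu+h\in I$, define
$$e_h(\mu):=h\,\liminf_{s\downarrow0}\frac{v_h(\mu)-v_h(\mu+s)}{s}\in[0,\infty].$$
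Since $v_h$ is monotone, $e_h=-h\,v_h'$ almost everywhere. In particular, $e_h$ is Lebesgue measurable.

**Lemma 1** *If $\mu,\mu+h\in I$ and $y$ solves $(P_{\mu,h})$, then $V_\mu(y)-V_{\mu+h}(y)\le e_h(\mu)$.*

**Proof.** The same $y$ is feasible at level $\mu+s$. Hence, for small $s>0$,
$$h\,\big(v_h(\mu)-v_h(\mu+s)\big)\ge h\,\big(R_{\mu,h}(y)-R_{\mu+s,h}(y)\big)=\int_0^s\big(V_{\mu+t}(y)-V_{\mu+h+t}(y)\big)\,dt .$$
Divide by $s$ and use the right-continuity of the integrand at $0$. □

Call $\mu$ *regular* for a non-empty set $A\subset Y$ if $\inf_AR_{\mu,h}\to\inf_AV_\mu$ in $[-\infty,\infty)$ as $h\downarrow0$.

**Lemma 2** *a) All but countably many levels are regular for a given $A$.*

*b) If $R_{\mu,h_n}\to V_\mu$ uniformly on $Y$, then $\mu$ is regular for every $A$.*

**Proof.** *a)* The monotone function $t\mapsto\inf_AV_t$ has at most countably many discontinuities. By (3), its continuity points are regular.

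*b)* Uniform convergence implies convergence of the infima along $(h_n)$, and these infima are monotone in $h$. □

Our main result bounds the actual $VaR$ of the solutions of $(P_{\mu,h})$. It involves no topology, and $(P_\mu)$ need not be solvable.

**Theorem 3** *Let $Y\subset L^1$ be any non-empty set.*

*a) If $\mu,\mu+h\in I$, every solution $y$ of $(P_{\mu,h})$ satisfies*
$$0\le V_\mu(y)-v(\mu)\le V_\mu(y)-v_h(\mu)\le e_h(\mu).\tag{6}$$
*Moreover, if $\mu_1<\mu_2$ and $\mu_1,\mu_2+h\in I$, then*
$$\int_{\mu_1}^{\mu_2}e_h(\mu)\,d\mu\le h\,\big(v(\mu_1)-v(\mu_2+h)\big).\tag{7}$$

*b) For almost every $\mu\in I$, every sequence of solutions $y_n$ of $(P_{\mu,h_n})$ satisfies*
$$\liminf_n\frac{V_\mu(y_n)-v_{h_n}(\mu)}{h_n}\le|v'(\mu)|<\infty .$$

*c) Let $\varepsilon_n>0$ and $\sum_nh_n/\varepsilon_n<\infty$. For almost every $\mu\in I$, every sequence of solutions satisfies $V_\mu(y_n)-v_{h_n}(\mu)=o(\varepsilon_n)$. In particular, if $\sum_n h_n<\infty$, then both $V_\mu(y_n)$ and $v_{h_n}(\mu)$ tend to $v(\mu)$ for almost every $\mu\in I$.*

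**Proof.** *a)* We have $V_{\mu+h}(y)\le R_{\mu,h}(y)=v_h(\mu)$, so (6) follows from (4) and Lemma 1. Lebesgue's theorem on monotone functions and (4) give
$$\int_{\mu_1}^{\mu_2}(-v_h')\,d\mu\le v_h(\mu_1)-v_h(\mu_2)\le v(\mu_1)-v(\mu_2+h).$$

*b)* Put $g=\liminf_ne_{h_n}/h_n$ on $I$. If $v$ is continuous at $\mu_2\in I$, then Fatou's lemma and (7) give
$$\int_{\mu_1}^{\mu_2}g\,d\mu\le v(\mu_1)-v(\mu_2).$$
Thus $g$ is locally integrable. Almost every $\mu_1$ is both a Lebesgue point of $g$ and a differentiability point of $v$. For such a point, divide by $\mu_2-\mu_1$ and let $\mu_2\downarrow\mu_1$ through continuity points of $v$. This yields $g(\mu_1)\le|v'(\mu_1)|$. Now apply (6).

*c)* On each compact subinterval of $I$, (7) shows that a tail of the series $\sum_ne_{h_n}/\varepsilon_n$ is integrable. Hence $e_{h_n}/\varepsilon_n\to0$ almost everywhere, and (6) applies. For the last assertion take $\varepsilon_n=1$. □

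For example, if $\|y\|_1\le M$ on $Y$, the right side of (7) is at most $hM\big(1/\mu_1+1/(1-\mu_2-h)\big)$. With $h_n=2^{-n}$, the error is $o\big(h_n|\log h_n|^{1+\eta}\big)$ at almost every level, for every $\eta>0$.

We now turn to agglomeration points. By Lemma 2b, part *a)* of the next result implies Theorem A.

**Theorem 4** *Let $Y\subset L^1$ be non-empty.*

*a) Fix a topology on $Y$ and a base of non-empty open sets. Let $y_0\in Y$ be an agglomeration point of asymptotic solutions at $\mu$, and let $V_\mu$ be lower semi-continuous at $y_0$. If $\mu$ is regular for every member of the base, then (5) holds. If the base is countable, this condition excludes only countably many levels.*

*b) Let $1<p<\infty$, and let $Y\subset L^p$ be convex, closed and bounded. There is a null set $N\subset(0,1)$, countable if $Y$ is separable, with the following property. If $\mu\notin N$ and $V_\mu$ is weakly lower semi-continuous on $Y$, every sequence of solutions of $(P_{\mu,h_n})$ has a weak agglomeration point satisfying (5).*

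*c) At every level, if a subsequence of asymptotic solutions converges in probability to $y_0\in Y$, then (5) holds.*

*d) If $\sum_nh_n<\infty$, then for almost every $\mu\in I$ the following holds simultaneously for all topologies on $Y$. Every agglomeration point $y_0$ of solutions of $(P_{\mu,h_n})$ at which $V_\mu$ is lower semi-continuous satisfies (5).*

**Proof.** Put $\ell=\lim_nv_{h_n}(\mu)=\lim_nR_{\mu,h_n}(y_n)$. Since $\ell\le v(\mu)$, it suffices to prove $V_\mu(y_0)\le\ell$.

*a)* Given $\varepsilon>0$, choose a basic neighborhood $O$ of $y_0$ on which $V_\mu>V_\mu(y_0)-\varepsilon$. It contains $y_n$ for infinitely many $n$. Therefore
$$V_\mu(y_0)-\varepsilon\le\inf_OV_\mu=\lim_n\Big(\inf_OR_{\mu,h_n}\Big)\le\ell .$$
The last assertion follows from Lemma 2a.

*b)* The set $Y$ is weakly compact. If it is separable, its closed linear span is separable and reflexive. The weak topology of $Y$ is then compact and metrizable, so it has a countable base and *a)* applies. In general, $I=(0,1)$, and Theorem 3b gives, at almost every level, a subsequence along which $V_\mu(y_n)\to\ell$. Any weak agglomeration point of that subsequence satisfies $V_\mu(y_0)\le\ell$.

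*c)* Fix $t>\mu$. By (3), $V_t(y_n)\le R_{\mu,h_n}(y_n)$ for large $n$. Lower semi-continuity in probability gives $V_t(y_0)\le\ell$. Let $t\downarrow\mu$.

*d)* By Theorem 3c, $V_\mu(y_n)\to\ell$ for $\mu$ outside a null set which depends only on $Y$ and $(h_n)$. Lower semi-continuity gives $V_\mu(y_0)\le\ell$. □

Part *c)* is an instance of the classical convergence theorem for increasing sequences of lower semi-continuous functions. The use of a countable base in *a)* also comes from $\Gamma$-convergence (Dal Maso, 1993).

Weak lower semi-continuity is the second restrictive assumption in part *b)* of Theorem A. After a generic linear perturbation it can be dropped together with convexity, and the convergence then holds in norm.

We will use Stegall's variational principle (Stegall, 1978, Phelps, 1993). Let $F$ be proper, lower semi-continuous and bounded below on a closed ball of a reflexive space. Then, for a dense $G_\delta$ set of continuous linear functionals $z$, the function $F+z$ has a *strong minimizer*, that is, a minimizer to which every minimizing sequence converges in norm.

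**Theorem 5** *Let $1<p<\infty$, let $L^p$ be separable, and let $Y\subset L^p$ be non-empty, closed and bounded. For all but countably many $\mu$ there is a dense $G_\delta$ set of $z\in L^q$ with the following property. The function $V_\mu(y)+\mathbb E(zy)$ has a unique minimizer $y_0$ on $Y$. If $y_n$ minimizes $R_{\mu,h_n}(y)+\mathbb E(zy)$ on $Y$ up to an error tending to zero, then $\|y_n-y_0\|_p\to0$. The optimal values converge as well.*

**Proof.** Take a countable base of the norm topology of $Y$. Let $\mathcal A$ consist of $Y$ and the non-empty complements in $Y$ of the basic sets. For $A\in\mathcal A$, put
$$w_{A,z}(t)=\inf_{y\in A}\{V_t(y)+\mathbb E(zy)\}.$$
This function is finite, non-increasing in $t$, and Lipschitz in $z$ uniformly in $t$. Discard the discontinuities of $w_{A,z}$ for $A\in\mathcal A$ and $z$ in a countable dense subset of $L^q$. At each remaining level $\mu$, the function $w_{A,z}$ is continuous for all $A\in\mathcal A$ and all $z\in L^q$.

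Apply Stegall's principle to $V_\mu$, extended by $+\infty$ outside $Y$, and let $z$ yield a strong minimizer $y_0$. The approximate optimal values lie between $w_{Y,z}(\mu+h_n)$ and $w_{Y,z}(\mu)$, so they tend to $w_{Y,z}(\mu)$.

Let $O\ne Y$ be a basic neighborhood of $y_0$, and let $A=Y\setminus O$. On $A$ the approximate objective is at least $w_{A,z}(\mu+h_n)$. This tends to $w_{A,z}(\mu)$, which exceeds $w_{Y,z}(\mu)$ because the minimizer is strong. Hence $y_n\in O$ for large $n$. □

The summability conditions in Theorems 3c and 4d are necessary. When they fail, the conclusions can fail at every level.

**Theorem 6** *Let $\Omega=(0,1)$ with Lebesgue measure. Let $(\varepsilon_n)$ be positive and bounded, with $\sum_nh_n/\varepsilon_n=\infty$. There is a convex and uniformly bounded set $Y$, compact in $L^p$ for all $1\le p<\infty$, such that $v(\mu)=-\mu$ and the following hold.*

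*a) For every $\mu\in(0,1)$ there are infinitely many $n$ such that*
$$(P_{\mu,h_n})\text{ has a unique solution }y_n,\quad\text{and}\quad V_\mu(y_n)-v(\mu)\ge\varepsilon_n.\tag{8}$$

*b) If $h_n=1/n$ and $\varepsilon_n=1$, then (8) holds on a subset of measure $(1+o(1))\,h_n(\mu_2-\mu_1)$ of any given interval $[\mu_1,\mu_2]\subset(0,1)$. Thus the leading constant $1$ in (7) cannot be reduced for any majorant of the excess $VaR$.*

*c) If $\varepsilon_n=1$, then for every $\mu$ there is a topology making $V_\mu$ lower semi-continuous in which every sequence of solutions has an agglomeration point that does not solve $(P_\mu)$.*

**Proof.** *Step 1: Parameters.* Discarding finitely many indices, assume $h_n\le1/8$. Put
$$c_n=1-4h_n,\qquad b_n=\max\{\varepsilon_n,h_n\},\qquad \theta_n=\frac{(1-5h_n)h_n}{b_n},\qquad \gamma_n=\min_{m\ne n}|h_m-h_n| .$$
Then $0<\gamma_n<h_n$ and $0<\theta_n<1$. Since $\theta_n\ge\frac38\min\{1,h_n/\varepsilon_n\}$, we have $\sum_n\theta_n=\infty$. Split the indices into consecutive finite blocks $J$, each with $\sum_{n\in J}\theta_n\ge1$. For $n\in J$, define
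$$\delta_n=\frac14\min_{m\in J}\gamma_m^2,\qquad s_n=\delta_n\sum_{m\in J,\ m\le n}\theta_m,$$
$$A_n=(s_n+\delta_n\mathbb Z)\cap[-1,2],\qquad B_n=(0,1)\cap\bigcup_{a\in A_n}[a-\theta_n\delta_n,\ a).$$
Note that $\delta_n\le\gamma_n^2/4\le h_n^2/4$. Within a block, $\delta_n$ is a constant $\delta$, and the intervals $[s_n-\theta_n\delta,s_n)$ are adjacent and cover $[0,\delta)$. So the sets $B_n$ of each block cover $(0,1)$. Every $\mu$ therefore belongs to infinitely many $B_n$.

*Step 2: The feasible set.* For each $m$ and $a\in A_m$, put
$$f_{m,a}(t)=-t-c_m(a-t)+h_m^2+b_m\mathbf 1_{\{t<a\}}+4\cdot\mathbf 1_{\{t<a-\delta_m\}},\qquad 0<t<1 .$$
These functions are uniformly bounded, non-increasing and right-continuous. Let $Y$ be the $L^1$-closed convex hull of the generators $-f_{m,a}$.

By Helly's selection theorem and bounded convergence, $Y$ is compact in every $L^p$ with $1\le p<\infty$. Each of its elements has the form $-f$, with $f$ non-increasing and right-continuous. By (1), $V_t(-f)=f(t)$. Hence $R_{\mu,h}$ is continuous and affine on $Y$.

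We have $f_{m,a}(t)\ge-t$. This is clear if $a\le t$. It follows from $\delta_m\le h_m^2$ if $0<a-t\le\delta_m$, and from $a-t\le2$ if $a-t>\delta_m$. The inequality passes to the closed convex hull, first almost everywhere and then everywhere by right-continuity. On the other hand, for the point $a\in A_m\cap(t-\delta_m,t]$,
$$0<f_{m,a}(t)+t\le\delta_m+h_m^2<1.\tag{9}$$
Letting $m\to\infty$ gives $v(t)=-t$.

*Step 3: The solution at $\mu\in B_n$.* Fix $\mu\in B_n$ with $\mu+h_n<1$, and put $\pi(x)=\min\{x^+,h_n\}/h_n$. Integration gives
$$R_{\mu,h_n}(-f_{m,a})=-\mu-h_n^2+(h_m-h_n)^2+\psi_m(a-\mu),$$
where
$$\psi_m(x)=-c_mx+b_m\pi(x)+4\pi(x-\delta_m).$$
For $x\le2$ we have $\pi(x)\ge x^+/2$, and so
$$\psi_m(x)\ge-x^++2(x-\delta_m)^+\ge-\delta_m.\tag{10}$$
Choose $a^*\in A_n$ with $x_0:=a^*-\mu\in(0,\theta_n\delta_n]$. Since $b_n\theta_n/h_n<c_n$,
$$\psi_n(x_0)=-c_nx_0+\frac{b_nx_0}{h_n}<-c_nx_0+c_n\delta_n<\delta_n.\tag{11}$$

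First compare $a^*$ with the other points $a^*+j\delta_n$ of $A_n$.

- If $j\le-1$, then $\psi_n(x_0+j\delta_n)=-c_nx_0+c_n|j|\delta_n>\psi_n(x_0)$ by (11).
- If $j=1$, then $x_0+\delta_n\le h_n$, so $\psi_n(x_0+\delta_n)-\psi_n(x_0)\ge(b_n/h_n-c_n)\delta_n>0$.
- If $j\ge2$, then $\psi_n(x_0+j\delta_n)-\psi_n(x_0)\ge\big(2(j-1)-c_nj\big)\delta_n>0$.

Next let $m\ne n$. Both $\delta_m$ and $\delta_n$ are at most $(h_m-h_n)^2/4$. By (10) and (11),
$$(h_m-h_n)^2+\psi_m(a-\mu)\ge\tfrac34(h_m-h_n)^2\ge3\delta_n>\psi_n(x_0)+2\delta_n .$$

Put $y_n=-f_{n,a^*}$. As $A_n$ is finite, there is $\eta>0$ such that $R_{\mu,h_n}\ge R_{\mu,h_n}(y_n)+\eta$ on all the other generators. The same inequality holds on their closed convex hull $Y'$. Since $Y'$ is compact, $Y$ is the convex hull of $\{y_n\}\cup Y'$. Therefore $y_n$ is the unique solution of $(P_{\mu,h_n})$. Moreover,
$$V_\mu(y_n)-v(\mu)=-c_nx_0+h_n^2+b_n\ge\varepsilon_n .$$
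Together with Step 1, this proves *a)*.

*Step 4: Parts b) and c).* By periodicity, the measure of $B_n\cap[\mu_1,\mu_2]$ differs from $\theta_n(\mu_2-\mu_1)$ by at most $\theta_n\delta_n$. In *b)* we have $\theta_n\sim h_n$, while the right side of (7) equals $h_n(\mu_2-\mu_1+h_n)$. This proves *b)*.

For *c)*, take the topology generated by the sets $\{y\in Y;\ V_\mu(y)>c\}$, $c\in\mathbb R$, which is the one used in Lemma 2b of Balbás *et al.* (2017a). By (9), some $y_0\in Y$ satisfies $v(\mu)<V_\mu(y_0)<v(\mu)+1$. Each neighborhood of $y_0$ contains every $y_n$ satisfying (8). □

**Remark 1** The exceptional levels in Theorem 4a do occur, even for the weak topology of a separable, convex, closed and bounded set. Let $U$ be uniform, and let $r_2,r_3,\dots$ be independent symmetric signs, independent of $U$. Put $x_k=r_k\mathbf 1_{\{U>1/k\}}$ and
$$Y=\Big\{\sum_{k\ge2}a_kx_k;\ a_k\ge0,\ \sum_ka_k\le1\Big\}\subset L^2 .$$
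This set is closed because the $x_k$ are orthogonal and non-zero. Every $y\in Y$ is symmetric. It also satisfies $\mathbb P(|y|<\varepsilon)>0$ for all $\varepsilon>0$, since $|y|\le\sum_{k>m}a_k$ on $\{U\le1/m\}$. Hence $V_{1/2}=0$ on $Y$, so $V_{1/2}$ is weakly continuous there. However, $V_t(x_k)=-1$ for $t\ge\frac12+\frac1{2k}$. Thus $v_h(1/2)=-1$ for every $h$, and (5) fails.

**Remark 2** No continuous approximation can make the excess $VaR$ vanish at a prescribed level for all compact sets. Indeed, take $\Omega=(0,1)$, fix $\mu$, and let $F_n:L^1\to\mathbb R$ be continuous. Suppose that, on every compact $Y$, all sequences of minimizers of $F_n$ satisfy $V_\mu(y_n)\to v(\mu)$.

Put $x_0=-\mathbf 1_{(0,\mu)}$, and apply this property to the segments $\{x_0+s;\ 0\le s\le1/k\}$, $k\ge2$. We obtain $n_k\uparrow\infty$ and $s_k\in(0,1/k]$ with $F_{n_k}(x_0+s_k)<F_{n_k}(x_0)$. By continuity, $x_k=s_k-\mathbf 1_{(0,\mu+\eta_k)}$ satisfies $F_{n_k}(x_k)<F_{n_k}(x_0)$ for some $\eta_k\in(0,(1-\mu)/k)$. On the compact set $\{x_0,x_2,x_3,\dots\}$ we have $v(\mu)=0$, whereas every minimizer of $F_{n_k}$ has $V_\mu\ge1/2$. This is a contradiction.

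**Remark 3** Theorem 3 concerns exact minimizers. Numerical errors can be absorbed by using a conservative approximation instead, in the spirit of Hong *et al.* (2011). If $y$ solves $(P_{\mu-h,h})$ up to $\eta$, then (3) gives $V_\mu(y)\le v(\mu-h)+\eta$. This elementary bound is not available for $(P_{\mu,h})$, whose objective lies below $VaR$. In turn, Theorem 4c fails for the conservative approximation. For $Y=\{-\mathbf 1_{(0,\mu)}\}$ its value is always $1$, although $v(\mu)=0$.

## 4 Exactness of the CVaR-linked approximations

We now fix the level $\mu$. Call $(P_{\mu,h})$ *exact* if it has the same optimal value and the same, possibly empty, solution set as $(P_\mu)$. On a finite probability space, small steps are exact because $R_{\mu,h}=V_\mu$ (Wozabal, 2012, Balbás *et al.*, 2017a, Remark 1).

From now on the probability space is atomless, so these two functionals differ for every $h$. For each $y\in L^1$ there is then a uniform variable $U$ with $y=-V_U(y)$ almost surely (Föllmer and Schied, 2016, Appendix A.3). Given any such $U$, define
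$$y^\sharp=\begin{cases}-V_{\mu+h}(y),&\mu\le U<\mu+h,\\ y,&\text{otherwise.}\end{cases}$$

The following lemma is closely related to the inf-convolution formula of Embrechts *et al.* (2018, Theorem 2). Its form allows us to use the principle of exact penalization (Clarke, 1983).

**Lemma 7** *For every $y\in L^1$ we have $y^\sharp\ge y$ and*
$$R_{\mu,h}(y)=V_\mu(y^\sharp)+\frac{\|y^\sharp-y\|_1}{h}=\min_{x\in L^1}\Big\{V_\mu(x)+\frac{\|x-y\|_1}{h}\Big\}.\tag{12}$$

**Proof.** Monotonicity of $t\mapsto V_t(y)$ gives $y^\sharp\ge y$, and (1) gives $V_\mu(y^\sharp)=V_{\mu+h}(y)$. The first equality follows from
$$\|y^\sharp-y\|_1=\int_\mu^{\mu+h}\big(V_t(y)-V_{\mu+h}(y)\big)\,dt.$$
For any $x\in L^1$, put $w=\min\{x,y\}$. Since $V_t(w)\ge V_t(x)$ for all $t$,
$$R_{\mu,h}(y)\le R_{\mu,h}(w)\le R_{\mu,h}(x)+\frac1h\int_0^1\big(V_t(w)-V_t(x)\big)\,dt\le V_\mu(x)+\frac{\mathbb E(x-w)}h .$$
Finally, $\mathbb E(x-w)\le\|x-y\|_1$. □

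**Theorem 8** *Let the probability space be atomless and let $v(\mu)$ be finite. Let $\kappa\in[0,\infty]$ be the infimum of the constants $K\ge0$ such that*
$$V_\mu(x)\ge v(\mu)-K\|x-y\|_1\qquad\text{for all }x\in L^1,\ y\in Y.\tag{13}$$

*a) We have $v_h(\mu)=v(\mu)$ if and only if $h\kappa\le1$. If $h\kappa<1$, then $(P_{\mu,h})$ is exact. In particular, all sufficiently small steps are exact if and only if $\kappa<\infty$.*

*b) Let $Y\subset L^p$ be convex and contain the closed $L^p$-ball of radius $r>0$ about some $\bar y\in L^\infty$. Put $K=(\|\bar y\|_\infty-v(\mu))/r$. If $p=1$, then $\kappa\le K$. If $1<p<\infty$ and $\|y\|_p\le M$ on $Y$, then*
$$0\le v(\mu)-v_h(\mu)\le K^q\,\Delta\,h^{1/(p-1)},\qquad \Delta:=M\big(\mu^{-1/p}+(1-\mu-h)^{-1/p}\big).$$

**Proof.** *a)* By (12) and (4), $v_h(\mu)=v(\mu)$ holds exactly when (13) holds with $K=1/h$. This is equivalent to $h\kappa\le1$.

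Suppose that $h\kappa<1$. If $y$ solves $(P_\mu)$, then $R_{\mu,h}(y)\le v(\mu)=v_h(\mu)$, so $y$ solves $(P_{\mu,h})$. Conversely, let $y$ solve $(P_{\mu,h})$. Choose $h'\in(h,1-\mu)$ with $h'\kappa\le1$. Then
$$R_{\mu,h'}(y)\ge v(\mu)=R_{\mu,h}(y).$$
The average of a non-increasing function over $(\mu,\mu+h')$ can reach its average over $(\mu,\mu+h)$ only if the function is constant on $(\mu,\mu+h')$. By right-continuity, $V_\mu(y)=R_{\mu,h}(y)=v(\mu)$.

*b)* For any $Y$, any $\bar y\in L^\infty$, $r>0$ and $d\ge0$, we have $V_\mu(rx+d\bar y)\le rV_\mu(x)+d\|\bar y\|_\infty$. Therefore
$$\frac{rx+d\bar y}{r+d}\in Y\quad\Longrightarrow\quad V_\mu(x)\ge v(\mu)-\frac{\|\bar y\|_\infty-v(\mu)}{r}\,d.\tag{14}$$
Under the present assumptions $K\ge0$, because $\bar y\in Y$. Let $y\in Y$, $x\in L^p$ and $d=\|x-y\|_p>0$. Then
$$\frac{rx+d\bar y}{r+d}=\frac r{r+d}\,y+\frac d{r+d}\Big(\bar y+\frac rd(x-y)\Big)\in Y .$$
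Hence $V_\mu(x)\ge v(\mu)-K\|x-y\|_p$, which is also true if $x=y$. This settles the case $p=1$.

For $p>1$, take $y\in Y$ and put $D=\|y^\sharp-y\|_1/h$. By (2), $0\le y^\sharp-y\le\Delta$, so $\|y^\sharp-y\|_p\le\Delta^{1/q}(hD)^{1/p}$. Now (12) and Young's inequality give
$$v(\mu)-R_{\mu,h}(y)\le K\Delta^{1/q}h^{1/p}D^{1/p}-D\le K^q\Delta\,h^{q/p}.$$
Take the supremum over $y\in Y$, and note that $q/p=1/(p-1)$. □

Since $L^\infty$ is dense in $L^p$, the ball in *b)* exists whenever $Y$ has non-empty interior.

## 5 Examples

In both examples the probability space is atomless, the level $\mu$ is arbitrary, and $\mu+h<1$.

### 5.1 Optimal reinsurance

An insurer faces an integrable claim $u\ge0$ and may cede any random amount $u_c$ with $0\le u_c\le u$. The premium $\Pi(u_c)$ need not be convex or law invariant. We only assume that
$$|\Pi(u_c)-\Pi(u_c')|\le L\|u_c-u_c'\|_1.$$
Up to a constant, the attainable wealths form the $L^1$-bounded set
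$$Y=\{u_c-u-\Pi(u_c);\ 0\le u_c\le u\}.$$

Balbás *et al.* (2017a) obtain uniform convergence by restricting the contracts to co-monotone ones. Without this restriction it fails whenever $\mathbb P(u>\beta)>\mu$ for some $\beta>0$. Indeed, the insurer may retain $\beta\mathbf 1_A$, where $A\subset\{u>\beta\}$ has probability $\mu+s$. For small $s>0$ the resulting wealth satisfies $V_\mu-R_{\mu,h}=\beta(1-s/h)$.

**Proposition 9** *Problem $(P_{\mu,h})$ is exact whenever $hL<1$.*

**Proof.** Let $hL\le1$ and $y=u_c-u-\Pi(u_c)\in Y$. Since $y\le-\Pi(u_c)$, we have $y\le y^\sharp\le-\Pi(u_c)$. Hence $u_c'=u_c+y^\sharp-y$ lies between $0$ and $u$. The wealth associated with $u_c'$ is $y^\sharp+\Pi(u_c)-\Pi(u_c')$. By (12),
$$v(\mu)\le V_\mu(y^\sharp)+L\|y^\sharp-y\|_1\le R_{\mu,h}(y).$$
Thus $v_h(\mu)=v(\mu)$. If $hL<1$, the same equality holds for a slightly larger step. Theorem 8a then gives $h\kappa<1$, and hence exactness. □

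For the expected value premium with loading $C\ge0$, any step $h<\min\{1-\mu,\ 1/(1+C)\}$ is therefore exact.

### 5.2 Optimal investment

Let $z\in L^2$ be a positive stochastic discount factor with $\mathbb E(z)=1$ and standard deviation $\sigma>0$. For $\alpha>0$, Problem (37) of Balbás *et al.* (2017a) has the feasible set
$$Y=\{y\in L^2;\ \mathbb E(y)\ge0,\ \mathbb E(zy)\le-\alpha,\ \|y\|_2\le M\}.$$
By the Cauchy–Schwarz inequality, feasibility requires $M\ge\alpha/\sigma$. We assume $M>\alpha/\sigma$.

For $\alpha/\sigma^2<k<M/\sigma$, the pay-off $k(1-z)$ has mean zero and satisfies the other two constraints strictly. Truncating and centering it gives $\bar y\in L^\infty$ and $r>0$ with
$$\mathbb E(\bar y)=0,\qquad \mathbb E(z\bar y)\le-\alpha-r,\qquad \mathbb E(\bar y^2)\le M^2-r.\tag{15}$$

Uniform convergence fails on $Y$ at every level. To see this, write $\bar y=-V_{U'}(\bar y)$ with $U'$ uniform. For a small $\beta>0$ independent of $s$, the pay-off $\bar y+\beta\mathbf 1_{\{U'\ge\mu+s\}}$ is feasible. For $0<s<h$ it satisfies $V_\mu-R_{\mu,h}\ge\beta(1-s/h)$.

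**Proposition 10** *Problem $(P_\mu)$ is solvable. Put*
$$K=\frac{\|\bar y\|_\infty-v(\mu)}r,\qquad L=\max\Big\{\frac1\mu,\ 2M\sqrt{\frac2{1-\mu}}\Big\}.$$
*Then $(P_{\mu,h})$ is exact whenever $h<(1-\mu)/2$ and $hKL<1$.*

**Proof.** Write $z=g(U)$, with $U$ uniform and $g$ non-increasing. For $y\in Y$, the variable $-V_U(y)$ has the same law as $y$. By the Hardy–Littlewood inequality its price is no greater, so it also belongs to $Y$. To compute optimal values we may therefore assume $y=-V_U(y)$.

By (2) and Helly's theorem, a minimizing sequence of this form for $(P_\mu)$ has an almost surely convergent subsequence. Being bounded in $L^2$, the subsequence converges weakly to the same limit, which thus lies in $Y$. Lower semi-continuity in probability shows that this limit solves $(P_\mu)$.

Now let $h\le(1-\mu)/2$ and $hKL\le1$. Take $y=-V_U(y)\in Y$, and form $y^\sharp$ with this $U$. On the event $\{\mu\le U<\mu+h\}$ we have $z\le g(\mu)\le1/\mu$. By (2), on the same event,
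$$(y^\sharp)^2-y^2\le2y^\sharp(y^\sharp-y)\le L\,(y^\sharp-y).$$
With $d=L\|y^\sharp-y\|_1$, it follows that
$$\mathbb E(y^\sharp)\ge0,\qquad \mathbb E(zy^\sharp)\le-\alpha+d,\qquad \mathbb E\big((y^\sharp)^2\big)\le M^2+d .$$
By (15) and convexity, $(ry^\sharp+d\bar y)/(r+d)\in Y$. Hence (12) and (14) give
$$R_{\mu,h}(y)\ge v(\mu)-Kd+\frac d{Lh}\ge v(\mu).$$
Thus $v_h(\mu)=v(\mu)$. If both restrictions on $h$ are strict, the same equality holds for a slightly larger step, and Theorem 8a gives exactness. □

## 6 Conclusion

Differences of two $CVaRs$ can be used to minimize $VaR$ without uniform convergence. On any feasible set, the excess $VaR$ of their global minimizers is bounded by the step times the sensitivity of the optimal value. On compact intervals of levels near which the problem is bounded, this gives an average error of first order with an optimal constant. Convergence of the excess at almost every such level is guaranteed exactly when the steps are summable, so the steps $1/n$ narrowly fail. The conclusions of Balbás *et al.* (2017a) on agglomeration points hold outside countably many levels for second countable topologies, and at every level for convergence in probability.

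On atomless spaces, a positive step is exact under the criterion of Theorem 8. In the two examples above, a single minimization of a difference of convex functionals therefore gives the optimal $VaR$ and all of its minimizers, at any prescribed confidence level.
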